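# A Short Proof of Asymptotic Normality for the Two-Step Conditional Density Estimator

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A conditional density can be estimated by fitting the conditional mean and then smoothing the residuals. Theorem 1 of Hansen (2004) asserts that, for strong mixing data, this two-step estimator has the same normal limit as if the mean were known. The proof given there is a sketch, with the regularity conditions omitted and the hardest term left open. This paper gives a short and complete proof under explicit conditions: a polynomial mixing rate, more than two moments, smoothness and boundedness of the densities, and a decaying kernel whose derivative has bounded variation. We also correct misprints in the original statement. The only outside results required are Davydov's covariance inequality and Lindeberg's central limit theorem.

The ordinary kernel estimator is due to Rosenblatt (1969). For its distribution under dependence see Robinson (1983) and Chen, Linton and Robinson (2001). The mean adjustment appears in Hyndman, Bashtannyk and Grunwald (1996), and Huang and Zhou (2020) derive the bias and stochastic order of a version for mismeasured covariates. Residual-based estimators of conditional distribution functions are studied by Kiwitt and Neumeyer (2012) and Veraverbeke, Gijbels and Omelka (2014). In related problems with independent data, Samb (2010) controls the first step by a third-order expansion and conditional moment calculations, while Mammen, Rothe and Schienle (2012) use entropy bounds. We have not found an earlier complete proof of Hansen's theorem for mixing data.

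Our argument starts from the fact that the estimator is unchanged when a constant is added to the fitted mean. Only the slope of the first-step error can matter. Writing the error as the integral of its slope moves it outside the sum over observations, and the Cauchy-Schwarz inequality then separates the two steps. Their dependence on one another never has to be examined. This use of summation by parts is classical. It underlies Koksma's inequality (Kuipers and Niederreiter, 1974, Chapter 2) and Schuster's (1969) bounds for kernel estimators. Our contribution is to apply it to the first-step error.

Like the original theorem, our result is pointwise and concerns a scalar regressor. Like the original sketch, our proof differentiates the kernel, so the uniform kernel is not covered.

Section 2 lists the assumptions, Section 3 describes the estimator with known mean, and Section 4 states the theorem and explains the argument. Section 5 compares our constants with those originally printed. The Appendix contains the proofs.

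## 2 Framework

Let $\{Y_i,X_i\}$ be a strictly stationary sequence of real pairs with strong mixing coefficients $\alpha(k)$. Put $m(t)=E(Y_i\mid X_i=t)$ and $e_i=Y_i-m(X_i)$. Write $f(t)$ for the density of $X_i$ and $g(v\mid t)$ for the density of $e_i$ given $X_i=t$. We fix a point $(y,x)$ and set $e=y-m(x)$. The target is the conditional density of $Y_i$,
$$f(y\mid x)=g(e\mid x).$$

On $g$, superscripts count derivatives in the first argument and subscripts count derivatives in the second. For a kernel $K$ write $K_h(u)=K(u/h)/h$, $\sigma_K^2=\int u^2K(u)\,du$ and $R(K)=\int K(u)^2du$.

We assume the following for some interval $I=[x-r,x+r]$, where $r>0$ may be arbitrarily small.

**A1.** $K$ is symmetric, integrates to one, and is the integral of a function $K'$ of bounded variation. For some $\nu>4$, $|K(u)|+|K'(u)|\le C(1+|u|)^{-\nu}$.

**A2.** For some $s\in(2,3)$, $\sum_k\alpha(k)^{1-2/s}<\infty$ and $\sup_t\left(1+E(|Y_0|^s\mid X_0=t)\right)f(t)<\infty$.

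**A3.** Near $I$, the functions $f$ and $m$ are twice continuously differentiable and $f>0$. The function $g$ is bounded on $\mathbb R\times I$ and twice continuously differentiable near $\{e\}\times I$.

**A4.** The law of $(X_0,e_0,e_k)$, restricted to the event $\{X_0,X_k\in I\}$, has a density bounded uniformly in $k\ge1$.

The Gaussian, Epanechnikov, biweight and triangular kernels satisfy A1. Condition A2 holds if $\alpha(k)=O(k^{-\beta})$ for some $\beta>3$ and the moment bound holds for third moments.

Condition A4 is used only for the limit theory with known mean. It is implied by the customary assumption that $(Y_0,X_0,Y_k,X_k)$ has a uniformly bounded density. Unlike that assumption, it permits $X_i=Y_{i-1}$. In particular, A2–A4 hold for the stationary Gaussian AR(1) model and for the simulation design of Hansen (2004).

The bandwidths are
$$b_0=a_0n^{-1/5},\qquad b_1=a_1n^{-1/6},\qquad b_2=a_2n^{-1/6},$$
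with arbitrary positive constants $a_0,a_1,a_2$. A ratio with zero denominator is read as zero.

## 3 Oracle Estimator

If $m$ were known, one could apply Rosenblatt's estimator to the true errors. This gives $\hat g^*(e\mid x)=A^*/B$, where
$$A^*=\frac1n\sum_{i=1}^nK_{b_2}(x-X_i)K_{b_1}(e-e_i),\qquad B=\frac1n\sum_{i=1}^nK_{b_2}(x-X_i).$$
Its asymptotic normality is classical. To keep the paper self-contained, Lemma 3 derives it under A1–A4 by the blocking method of Bernstein (1927).

## 4 Two-Step Estimator

The first step computes the Nadaraya-Watson fit and its residuals,
$$\hat m(t)=\frac{\sum_{i=1}^nK_{b_0}(t-X_i)Y_i}{\sum_{i=1}^nK_{b_0}(t-X_i)},\qquad \hat e_i=Y_i-\hat m(X_i).$$
The second step uses the same sample, without trimming, to form $\hat f(y\mid x)=\hat A/B$, where
$$\hat A=\frac1n\sum_{i=1}^nK_{b_2}(x-X_i)K_{b_1}\left(y-\hat m(x)-\hat e_i\right).$$

**Theorem 1** *Under A1–A4, with the bandwidths of Section 2, $\hat f(y\mid x)-\hat g^*(e\mid x)=o_p(n^{-1/3})$ and*
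$$n^{1/3}\left(\hat f(y\mid x)-f(y\mid x)\right)\to^dN(\theta_2,\sigma_2^2),$$
*where*
$$\theta_2=\frac{\sigma_K^2}{2}\left(a_1^2g^{(2)}(e\mid x)+a_2^2g_{(2)}(e\mid x)+2a_2^2g_{(1)}(e\mid x)\frac{f'(x)}{f(x)}\right),\qquad \sigma_2^2=\frac{R(K)^2f(y\mid x)}{a_1a_2f(x)}.$$

The difficulty is that the first-step error, of order $n^{-2/5}$, is divided by $b_1$ inside the kernel. A term-by-term bound therefore gives only $n^{-7/30}$, and cancellation is needed to get below $n^{-1/3}$. Hansen's sketch imports a uniform convergence rate and a uniform linear expansion of $\hat m$ (for uniform rates see Hansen, 2008). It then splits the linearized difference into five terms. One of these is a double sum over dependent observations, and its bound is the step left open.

We use instead the identity
$$y-\hat m(x)-\hat e_i=e-e_i+\Delta(X_i)-\Delta(x),\qquad \Delta=\hat m-m.\tag{1}$$
Lemma 1 shows that the slope $\Delta'$ is $o_p(n^{-1/6})$ in a local $L^2$ norm. Lemma 2 writes the linearized difference as the inner product of this slope with a partial-sum process that does not involve $\hat m$. That process has norm $O_p(n^{-1/6})$, so the product is $o_p(n^{-1/3})$. Both lemmas need only means and variances of single sums. No double sums, exponential inequalities or covering arguments appear.

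## 5 Bias Comparison

The statement in Hansen (2004) has $n^{-2/6}$ for $n^{2/6}$, and writes the limit as $N(\theta_3,\sigma_3^2)$ while defining $\theta_2$ and $\sigma_2^2$. Its variance agrees with ours. Its bias has an extra factor $(a_1a_2)^{-1/2}$, and has $f'(x)$ in place of $f'(x)/f(x)$.

These differences do not come from our assumptions, since they already arise for the oracle estimator with independent data. For example, replacing $K$ by $K_c$ and each $a_j$ by $a_j/c$ leaves the estimator unchanged but multiplies the printed bias by $c$. Our $\theta_2$ agrees with the form in which Huang and Zhou (2020, Section 3.3) quote Hansen's result.

## 6 Appendix

Conditions A1–A4 are in force. Set $b=n^{-1/6}$, so that $n^{-1/3}=b^2$ and $n^{-1/2}=b^3$. Constants $C$ do not depend on $n$, $k$, $\varepsilon$ or the variables $t,u,v,w$. By A1, $\int K'(u)\,du=0$ and $\int uK'(u)\,du=-1$.

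We use the inequality of Davydov (1968), in the form given by Hall and Heyde (1980, Theorem A.5 and Corollary A.2). If $\xi$ is a function of the observations up to time $i$ and $\eta$ is a function of those from time $i+k$ on, then
$$|\operatorname{cov}(\xi,\eta)|\le8\alpha(k)^{1-2/\lambda}\|\xi\|_\lambda\|\eta\|_\lambda,\qquad 2<\lambda\le\infty.\tag{2}$$
Taking $\lambda=s$ and summing over lags bounds the standard deviation of an average. For any nonrandom $\varphi$,
$$\operatorname{sd}\left(\frac1n\sum_{i=1}^n\varphi(Y_i,X_i)\right)\le Cb^3\|\varphi(Y_0,X_0)\|_s.\tag{3}$$

Rescale the data by $U_i=(X_i-x)/b_2$ and $V_i=(e-e_i)/b_1$, and let $J=[-r/b_2,r/b_2]$. For a function $\psi(u,v)$ write
$$M[\psi]=\frac1{nb_1b_2}\sum_{i=1}^n\psi(U_i,V_i)1\{X_i\in I\}.$$
Let $p(v,t)=g(v\mid t)f(t)$. For nonrandom $\psi$, a change of variables and (3) give
$$EM[\psi]=\int_J\int_{\mathbb R}\psi(u,v)\,p(e-b_1v,x+b_2u)\,dv\,du,\qquad \operatorname{sd}(M[\psi])\le Cb\sup|\psi|.\tag{4}$$

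Rescale the first-step error by $d(u)=\left(\Delta(x+b_2u)-\Delta(x)\right)/b_1$. Observations with $X_i\notin I$ have $|K(U_i)|\le Cb^\nu$. Whatever their residuals, they contribute at most $Cb^{\nu-2}=o(b^2)$ to $\hat A$ or $A^*$. Hence by (1),
$$\hat A=M[K(u)K(v+d(u))]+o(b^2),\qquad A^*=M[K(u)K(v)]+o(b^2).\tag{5}$$

**Lemma 1** *With probability tending to one $d$ is absolutely continuous on $J$, and*
$$Q=\left(\int_J\frac{d'(u)^2}{(1+|u|)^2}\,du\right)^{1/2}=o_p(b).$$

**Proof.** Let $q_0=f$ and $q_1=mf$. For $j=0,1$ put
$$\hat q_j(t)=\frac1n\sum_{i=1}^nK_{b_0}(t-X_i)Y_i^j,\qquad Z_j=\hat q_j-q_j.$$
Each $q_j$ is bounded by A2 and smooth near $I$ by A3. Therefore $|q_j(t+w)-q_j(t)-wq_j'(t)|\le Cw^2$ for $t\in I$ and all $w$. Inserting this in
$$E\hat q_j(t)=\int K(u)q_j(t-b_0u)\,du,\qquad E\hat q_j'(t)=\frac1{b_0}\int K'(u)q_j(t-b_0u)\,du$$
shows that $EZ_j$ and $EZ_j'$ are $O(b_0)$ on $I$. By A2, the summands of $\hat q_j$ and $\hat q_j'$ have $L^s$ norm at most $Cb_0^{1/s-2}$. So by (3) the function $Z=|Z_0|+|Z_1|+|Z_0'|+|Z_1'|$ satisfies
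$$\sup_{t\in I}\|Z(t)\|_2\le C\left(n^{-1/5}+n^{-1/10-1/(5s)}\right)=o(b),\tag{6}$$
because $s<3$.

In particular $\sup_I|Z_j|\le Z(x)+\int_IZ=o_p(1)$. Thus, with probability tending to one, $|Z_j|\le1$ and $\hat q_0\ge\frac12\min_If$ throughout $I$. On this event $\Delta=(Z_1-mZ_0)/\hat q_0$ is absolutely continuous on $I$ and $|\Delta|\le C\min(1,Z)$. Almost everywhere on $I$,
$$|\Delta'|=\frac{|Z_1'-mZ_0'-m'Z_0-\Delta f'-\Delta Z_0'|}{\hat q_0}\le CZ.$$
Since $d'(u)=(a_2/a_1)\Delta'(x+b_2u)$, we obtain $Q^2\le C\int_JZ(x+b_2u)^2(1+|u|)^{-2}du$. The right side has mean $o(b^2)$ by (6). ■

**Lemma 2** $\hat A-A^*=o_p(b^2)$.

**Proof.** Fix $\varepsilon\in(0,1)$. By Lemma 1, the event $\Omega$ that $d$ is absolutely continuous on $J$ and $Q\le\varepsilon b$ has probability tending to one. On $\Omega$ we expand $K(v+d(u))$ in (5) to first order, and bound the linear term and the remainder by variables that do not involve $\hat m$.

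Consider first the linear term. Let $\chi_t(u)=1\{0<t<u\}-1\{u<t<0\}$. Since $d(0)=0$, we have $d(u)=\int_Jd'(t)\chi_t(u)\,dt$ for $u\in J$. Therefore
$$M[K(u)K'(v)d(u)]=\int_Jd'(t)S(t)\,dt,\qquad S(t)=M[K(u)\chi_t(u)K'(v)].$$
By Cauchy-Schwarz, on $\Omega$ this is at most $\varepsilon bH$ in absolute value, where
$$H^2=\int_JS(t)^2(1+|t|)^2dt.$$

Now $S(t)$ is an ordinary average, so (4) applies to it. By A3, $|p(e+w,z)-p(e,z)|\le C|w|$ for all $z\in I$ and all $w$. As $\int K'=0$, it follows that
$$\left|\int K'(v)\,p(e-b_1v,z)\,dv\right|\le Cb,\qquad z\in I.$$
Also $\chi_t(u)$ vanishes unless $|u|>|t|$. Hence
$$|ES(t)|\le Cb\int_{|u|>|t|}|K(u)|\,du,\qquad \operatorname{sd}(S(t))\le Cb\sup_{|u|>|t|}|K(u)|.$$
Both bounds are at most $Cb(1+|t|)^{-3}$, so $EH^2\le Cb^2$.

Consider next the remainder. On $\Omega$, Cauchy-Schwarz also gives
$$|d(u)|\le\delta(u):=\varepsilon b(1+|u|)^{3/2},\qquad u\in J.$$
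Let $T(v)$ be the variation of $K'$ on $(-\infty,v]$, a bounded nondecreasing function. For $|w|\le\delta$,
$$|K(v+w)-K(v)-wK'(v)|\le\delta\left(T(v+\delta)-T(v-\delta)\right)=:\rho(v,\delta),$$
and $\int\rho(v,\delta)\,dv=2T(\infty)\delta^2$. On $\Omega$ the remainder is therefore at most $G=M[\,|K(u)|\rho(v,\delta(u))\,]$ in absolute value. By (4),
$$EG\le C\int|K(u)|\delta(u)^2du\le C\varepsilon^2b^2.$$

Altogether $|\hat A-A^*|\le\varepsilon bH+G+o(b^2)$ on $\Omega$, and $E(\varepsilon bH+G)\le C\varepsilon b^2$. Since $\varepsilon$ is arbitrary, Markov's inequality finishes the proof. ■

The first step has now been removed. What remains is the classical limit theory for the oracle estimator.

**Lemma 3** $B\to^pf(x)$ *and* $b^{-2}\left(\hat g^*(e\mid x)-g(e\mid x)\right)\to^dN(\theta_2,\sigma_2^2)$.

**Proof.** Let $M^*=M[K(u)K(v)]$, and expand $p$ to second order at $(e,x)$ in (4). The odd terms vanish by symmetry, and the mass of $K$ outside $J$ is $o(b^2)$. The Taylor remainder divided by $b^2$ tends to zero pointwise and is bounded by $C(u^2+v^2)$. Dominated convergence gives
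$$EM^*=p(e,x)+\tfrac12\sigma_K^2\left(b_1^2\,\partial_e^2p(e,x)+b_2^2\,\partial_x^2p(e,x)\right)+o(b^2).$$
In the same way $EB=f(x)+\frac12\sigma_K^2b_2^2f''(x)+o(b^2)$, while (3) gives $\operatorname{sd}(B)\le Cb^{2+1/s}=o(b^2)$. Thus $B\to^pf(x)$. Using (5) and $p=gf$,
$$b^{-2}\left(A^*-g(e\mid x)B\right)=f(x)\theta_2+\sum_{i=1}^n\xi_i+o_p(1),$$
where
$$\xi_i=\frac{b^2}{a_1a_2}(W_i-EW_i),\qquad W_i=K(U_i)K(V_i)1\{X_i\in I\}.$$
It remains to show that $\sum_i\xi_i\to^dN(0,\tau^2)$ with $\tau^2=f(x)^2\sigma_2^2$, for then division by $B$ proves the lemma.

By (4), $EW_0=O(b^2)$ and $EW_0^2=b_1b_2\left(R(K)^2p(e,x)+o(1)\right)$. Hence $nE\xi_0^2\to\tau^2$. For $k\ge1$, bounding $K(U_k)$ by a constant and using A4 gives $E|W_0W_k|\le Cb^3$. Together with (2) for $\lambda=\infty$, this yields
$$n\sum_{k\ge1}|\operatorname{cov}(\xi_0,\xi_k)|\le Cb^{-2}\sum_{k\ge1}\min\left(b^3,\alpha(k)\right)\le C\sum_{k\ge1}\min\left(b,\alpha(k)^{1/3}\right)\to0,$$
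since $\sum_k\alpha(k)^{1/3}<\infty$ by A2. Uniformly over sets $D\subset\{1,\dots,n\}$, therefore,
$$\operatorname{var}\left(\sum_{i\in D}\xi_i\right)=\frac{|D|}{n}\left(\tau^2+o(1)\right).\tag{7}$$

Divide the sample into as many blocks of length $\lfloor n^{3/10}\rfloor$ as will fit, separated by gaps of length $\lfloor n^{1/4}\rfloor$. Only $o(n)$ indices lie outside the blocks, so by (7) their sum is $o_p(1)$.

Because $\alpha(k)^{1/3}$ is nonincreasing and summable, $\alpha(k)=O(k^{-3})$. Apply (2) with $\lambda=\infty$ to real and imaginary parts, one block at a time. The joint characteristic function of the block sums then differs from the product of their characteristic functions by $O(n^{7/10}n^{-3/4})=o(1)$. We may thus treat the block sums as independent. Each is bounded by $Cn^{3/10}b^2\to0$, and their variances add to $\tau^2+o(1)$ by (7). Lindeberg's theorem, or Chebyshev's inequality if $\tau=0$, gives the required limit. ■

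**Proof of Theorem 1.** By Lemmas 2 and 3,
$$\hat f(y\mid x)-\hat g^*(e\mid x)=\frac{\hat A-A^*}{B}=o_p(n^{-1/3}).$$
Since $g(e\mid x)=f(y\mid x)$, the normal limit follows from Lemma 3. ■
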